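\documentclass{article}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithmic}
\usepackage[ruled]{algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\title{Coupon Allocation in Social Networks with One Coin Flip:\\ A Greedy Approach to Approximate Submodular Cascades}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A coupon offered to one user of a social network can bring purchases from many others. Tang (2018) asked how to allocate coupons so as to maximize an $\epsilon$-approximate submodular cascade, when each user gets at most one coupon and the expected spending is bounded. Using continuous greedy and swap rounding, he obtained a ratio $\beta(\epsilon)$, tending to $1-1/e$, against a concave relaxation of the problem. We give a short and elementary proof of this guarantee. Since coupons do not combine, the one-coupon rule costs nothing. Since the budget holds in expectation, it suffices to run the ordinary benefit-to-cost greedy algorithm and flip a coin for its last step. The analysis consists of one inequality and one recurrence. It gives the slightly better ratio $\frac{1+\epsilon}{1-\epsilon}\beta(\epsilon)$, and it also doubles Tang's ratio for the model with distribution costs.
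\end{abstract}

\section{Introduction}
A company that promotes a product on a social network must decide who receives a coupon and how large that coupon should be. Each recipient accepts with a probability that depends on the offer, and those who accept start a cascade of adoptions. Unlike in classical influence maximization (IM) \cite{kkt}, the seed set is random, and the size of the cascade may be only approximately submodular.

Tang \cite{tang} formulates this task as maximization under a partition matroid and a knapsack constraint. His main result \cite[Theorem 1]{tang} is that, for $n$ users, one can efficiently find a feasible policy whose expected cascade is at least $\beta$ times the optimum of a concave relaxation, where
\begin{equation}\label{eq:beta}
\beta=\rho^2\,\frac{1-e^{-\lambda}}{\lambda},\qquad
\rho=\frac{1-\epsilon}{1+\epsilon},\qquad
\lambda=1+n(1-\rho)=1+\frac{2\epsilon n}{1+\epsilon}.
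\end{equation}
This agrees with the expression in \cite{tang} because $\rho/\lambda=(1-\epsilon)/(1+(2n+1)\epsilon)$. His proof lifts approximate submodularity from users to user-coupon pairs and compares the concave and multilinear extensions of two functions. It then runs continuous greedy with a linear program in every step, bounds the discretization error, and invokes swap rounding.

In this paper, we prove the same guarantee, for the same problem and against the same relaxation, with a simpler algorithm. The matroid calls for no special treatment: a user who already holds a coupon can be given a more persuasive one in its place, so an early choice never blocks a later one. What remains is a single budget, and one coin flip meets it in expectation.

Our contributions are the following.
(1) We prove the ratio $\beta/\rho\geq\beta$ from the definition of submodularity (Theorem \ref{thm:1}). The proof uses no multilinear extension, linear programming subroutine, discretization or rounding theorem, and it relies on no outside result.
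(2) From the same two lemmas we obtain the ratio $\beta/4$ for the model with distribution costs (Theorem \ref{thm:2}), where the ratio stated in \cite{tang} is at most $\beta/8$.

Table \ref{symbol} collects the notation.

\begin{table}[t]\centering
\caption{Main symbols.}\label{symbol}
\begin{tabular}{|c|l|}
\hline
\textbf{Notation} & \textbf{Meaning}\\
\hline\hline
$\mathcal{S}$ & the set of user-coupon pairs $x=[vd]$\\
\hline
$\gamma(U)$ & the expected cascade from seed set $U$\\
\hline
$f(S)$, $c(S)$ & the expected cascade and cost of allocation $S$\\
\hline
$f^+$ & the concave extension of $f$\\
\hline
$S+x$ & $S$ upgraded by the pair $x$\\
\hline
$\beta,\rho,\lambda$ & the constants in (\ref{eq:beta})\\
\hline
\end{tabular}
\end{table}

\section{Related Work}
The proof in \cite{tang} builds on continuous greedy \cite{vondrak,ccpv} and swap rounding \cite{cvz}. For submodular functions over a matroid, Ganz Rozenman et al.\ \cite{poisson} recently replaced discretization and rounding by a Poisson process, which is still guided by the multilinear extension.

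Our proof combines older ideas. The closest work is by Tang and Yuan \cite{tangyuan}. They note that a user's highest discount can stand for all of her discounts, couple the adoption decisions through uniform thresholds, and obtain a deterministic allocation with ratio $\frac12(1-1/e)$ in the Independent Cascade Model. We use both of their devices. The greedy recurrence goes back to Nemhauser, Wolsey and Fisher \cite{nwf}, and Wolsey \cite{wolsey} obtained $1-1/e$ for a fractional knapsack. Randomizing the last step to meet an expected budget is known in IM with submodular objectives \cite{cgw,guowu,perrault}. Our treatment of $\epsilon$ adapts the analysis of Horel and Singer \cite[Theorem 5]{horel} for a cardinality constraint. What we add is the observation that these tools give the whole guarantee of \cite{tang}, including its dependence on $\epsilon$ and its benchmark, although greedy is described there as not directly applicable.

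\section{Preliminaries}
\subsection{Submodular Function and Concave Extension}
A function $h:2^\Omega\to\mathbb{R}$ is \emph{submodular} if $h(X\cup\{v\})-h(X)\geq h(Y\cup\{v\})-h(Y)$ for all $X\subseteq Y$ and $v\notin Y$. It is \emph{monotone} if $h(X)\leq h(Y)$ for all $X\subseteq Y$. Adding the elements of $Z$ to $W$ one at a time shows that a submodular $h$ satisfies
\begin{equation}\label{eq:sub}
h(W\cup Z)\leq h(W)+\sum_{v\in Z}\bigl(h(W\cup\{v\})-h(W)\bigr).
\end{equation}
The \emph{concave extension} of any $f:2^\Omega\to\mathbb{R}$ is defined, for $\mathbf{y}\in[0,1]^\Omega$, by
\begin{equation}\label{eq:ext}
f^+(\mathbf{y})=\max\Bigl\{\sum_{A\subseteq\Omega}\alpha_Af(A)\ \Big|\ \alpha_A\geq0,\ \ \sum_A\alpha_A\leq1,\ \ \sum_{A\ni x}\alpha_A\leq y_x\text{ for all }x\in\Omega\Bigr\}.
\end{equation}

\subsection{Adoption and Propagation Model}
We use the model of \cite{tang}. There is a set $\mathcal{V}$ of $n$ users and a set $\mathcal{D}$ of $m$ positive coupon values. The pair $[vd]\in\mathcal{S}=\mathcal{V}\times\mathcal{D}$ stands for offering $d$ to $v$. A user considers only the largest coupon $d$ offered to her. She adopts it with probability $p_v(d)\in(0,1]$, independently of the other users, and in that case she becomes a seed at cost $d$. A user without a coupon is not a seed.

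A seed set $U$ produces an expected cascade $\gamma(U)\geq0$. The function $\gamma$ is \emph{$\epsilon$-approximate submodular} for some $0\leq\epsilon<1$, that is, $(1-\epsilon)q\leq\gamma\leq(1+\epsilon)q$ for a submodular $q$. We take $q$ to be monotone; monotonicity of $\gamma$ would serve equally well. In either case the submodular function $h=(1-\epsilon)q$ satisfies
\begin{equation}\label{eq:sandwich}
\rho\,\gamma(X)\leq h(Y)\leq\gamma(Y)\qquad\text{for all }X\subseteq Y\subseteq\mathcal{V}.
\end{equation}

Monotonicity is implicit in \cite{tang}, where the first inequality in the proof of Lemma 4 requires it. It cannot be omitted. With $\epsilon=0$, one coupon type that is always adopted, and an ample budget, the problem would contain unconstrained nonnegative submodular maximization, for which any constant ratio above $1/2$ needs exponentially many value queries \cite{fmv}. We do not assume that $p_v(d)$ is monotone in $d$.

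\section{Problem Statement}
For an allocation $S\subseteq\mathcal{S}$, let $f(S)$ be the expectation of $\gamma$ on the resulting seed set, and let $c(S)$ be the expected value of the adopted coupons. We call $S$ \emph{proper} if it offers each user at most one coupon. A proper allocation has $|S|\leq n$ and $c(S)=\sum_{[vd]\in S}p_v(d)d$.

\begin{definition}[Feasible Policy]
A \emph{policy} is a random allocation $T$. It is \emph{feasible} for a budget $B$ if $T$ is always proper (attention constraint) and $\mathbb{E}[c(T)]\leq B$ (budget constraint).
\end{definition}

\begin{center}
\fbox{\begin{minipage}{0.8\textwidth}
\textbf{P.A:} \emph{Maximize} $\mathbb{E}[f(T)]$\\
\textbf{subject to:} $T$ is a feasible policy.
\end{minipage}}
\end{center}

We assume $B>0$, since for $B=0$ the empty allocation is optimal both here and in the relaxation below. As in the analysis of \cite{tang}, expected cascades are taken to be available exactly. Our algorithm only evaluates $f$, and it does not need to know $q$ or $\epsilon$.

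\section{A Greedy Approximate Solution}
The benchmark in \cite{tang} is $f^+(\mathbf{y}^+)$, where $\mathbf{y}^+$ is an optimal solution of the following problem.

\begin{center}
\fbox{\begin{minipage}{0.8\textwidth}
\textbf{P.B:} \emph{Maximize} $f^+(\mathbf{y})$ over $\mathbf{y}\in[0,1]^{\mathcal{S}}$\\
\textbf{subject to:}
\[
\sum_{d\in\mathcal{D}}y_{vd}\leq1\quad\text{for all }v\in\mathcal{V},\qquad
\sum_{[vd]\in\mathcal{S}}y_{vd}\,p_v(d)d\leq B.
\]
\end{minipage}}
\end{center}

This relaxes \textbf{P.A}: given a feasible policy $T$, take $y_x=\Pr[x\in T]$, and $\alpha_A=\Pr[T=A]$ in (\ref{eq:ext}).

For a proper $S$ and a pair $x=[vd]$, we define the \emph{upgrade} $S+x$ as follows. Offer $d$ to $v$, and if she already holds a coupon, keep only the one she is more likely to adopt (the old one in case of a tie). Thus $S+x$ is always proper.

Fix positive weights $\mathbf{w}=(w_x)_{x\in\mathcal{S}}$ and write $w(A)=\sum_{x\in A}w_x$. We first show that an allocation is close to the benchmark unless some upgrade has a large gain per unit of weight.

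\begin{lemma}\label{lem:1}
Let $S$ be proper, and let $r\geq0$ satisfy $f(S+x)-f(S)\leq rw_x$ for all $x\in\mathcal{S}$. Then every $\mathbf{y}\in[0,1]^{\mathcal{S}}$ with $\mathbf{w}\cdot\mathbf{y}\leq1$ satisfies
\[
\rho f^+(\mathbf{y})\leq\lambda f(S)+r.
\]
\end{lemma}
\begin{proof}
Draw independent uniform thresholds $\tau_v\in[0,1]$. For a proper $A$, let $U(A)$ be the set of users $v$ with $[vd]\in A$ and $\tau_v\leq p_v(d)$ for some $d$. Then
\begin{equation}\label{eq:couple}
f(A)=\mathbb{E}[\gamma(U(A))],\qquad U(S+x)=U(S)\cup U(\{x\}).
\end{equation}
The sets $U(\{x\})$, $x\in A$, are empty or distinct singletons, and their union is $U(A)$. By (\ref{eq:sandwich}), (\ref{eq:sub}), and (\ref{eq:sandwich}) again,
\begin{align*}
\rho\,\gamma(U(A))\leq h\bigl(U(S)\cup U(A)\bigr)
&\leq h(U(S))+\sum_{x\in A}\bigl(h(U(S+x))-h(U(S))\bigr)\\
&\leq\gamma(U(S))+\sum_{x\in A}\bigl(\gamma(U(S+x))-\rho\,\gamma(U(S))\bigr).
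\end{align*}
Take expectations. The term for $x$ becomes $f(S+x)-\rho f(S)\leq(1-\rho)f(S)+rw_x$, and there are at most $n$ terms. Hence
\begin{equation}\label{eq:key}
\rho f(A)\leq\lambda f(S)+r\,w(A).
\end{equation}
This also holds when $A$ is not proper, because keeping only each user's largest coupon preserves $f(A)$ and lowers $w(A)$. Now multiply (\ref{eq:key}) by the optimal $\alpha_A$ in (\ref{eq:ext}) and sum over $A$, using $\sum_A\alpha_A\leq1$ and $\sum_A\alpha_Aw(A)\leq\mathbf{w}\cdot\mathbf{y}\leq1$.
\end{proof}

\subsection{Algorithm Design}
Algorithm \ref{alg} repeatedly makes the upgrade with the best gain per unit of weight, until a capacity $L>0$ is used up. Each upgrade is charged its full weight, with no refund for a replaced coupon.

\begin{algorithm}[h]
\caption{Greedy with One Coin Flip (weights $\mathbf{w}$, capacity $L$)}\label{alg}
\begin{algorithmic}[1]
\STATE Set $S=\emptyset$ and $t=0$.
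\WHILE{$f(S+x)>f(S)$ for some $x\in\mathcal{S}$}
\STATE Choose $x\in\mathcal{S}$ maximizing $\bigl(f(S+x)-f(S)\bigr)/w_x$.\label{line:choose}
\IF{$t+w_x\geq L$}
\STATE Return $T=S+x$ with probability $\theta=(L-t)/w_x$, and return $T=S$ otherwise.\label{line:coin}
\ENDIF
\STATE Set $S=S+x$ and $t=t+w_x$.
\ENDWHILE
\STATE Return $T=S$.\label{line:end}
\end{algorithmic}
\end{algorithm}

Adoption probabilities never decrease, so once $x$ has been used, $S+x=S$ from then on. There are therefore at most $nm$ rounds and $O(n^2m^2)$ evaluations of $f$. Throughout the run $S$ is proper and $w(S)\leq t<L$, and at Line \ref{line:coin} we have $t+\theta w_x=L$. Hence
\begin{equation}\label{eq:feas}
T\text{ is always proper}\qquad\text{and}\qquad\mathbb{E}[w(T)]\leq L.
\end{equation}

\begin{lemma}\label{lem:2}
For every $\mathbf{y}\in[0,1]^{\mathcal{S}}$ with $\mathbf{w}\cdot\mathbf{y}\leq1$, the output of Algorithm \ref{alg} satisfies
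\[
\mathbb{E}[f(T)]\geq\frac{\rho}{\lambda}\bigl(1-e^{-\lambda L}\bigr)f^+(\mathbf{y}).
\]
\end{lemma}
\begin{proof}
Put $M=\rho f^+(\mathbf{y})/\lambda$. We may assume $\mathbb{E}[f(T)]<M$. Then the algorithm stops at Line \ref{line:coin}, say in round $k$, because at Line \ref{line:end} Lemma \ref{lem:1} with $r=0$ would give $f(T)\geq M$.

Let $z_{i-1}$ be the value of $f(S)$ at the start of round $i$, and let $z_k=\mathbb{E}[f(T)]$, so that $0\leq z_0\leq\dots\leq z_k<M$. Let $\ell_i$ be the weight charged in round $i$, namely $w_x$ for $i<k$ and $\theta w_x$ for $i=k$. These weights sum to $L$. If $r_i$ is the maximum in Line \ref{line:choose} of round $i$, then $z_i-z_{i-1}=r_i\ell_i$, and Lemma \ref{lem:1} gives $r_i\geq\lambda(M-z_{i-1})$. Thus
\[
M-z_i\leq(1-\lambda\ell_i)(M-z_{i-1})\leq e^{-\lambda\ell_i}(M-z_{i-1}).
\]
Applying this for $i=1,\dots,k$ yields $M-z_k\leq e^{-\lambda L}M$.
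\end{proof}

\begin{theorem}\label{thm:1}
With $w_{vd}=p_v(d)d/B$ and $L=1$, Algorithm \ref{alg} returns a feasible solution $T$ of \textbf{P.A} such that
\[
\mathbb{E}[f(T)]\geq\frac{1+\epsilon}{1-\epsilon}\,\beta f^+(\mathbf{y}^+)\geq\beta f^+(\mathbf{y}^+).
\]
\end{theorem}
\begin{proof}
By (\ref{eq:feas}), $T$ is proper and $\mathbb{E}[c(T)]=B\,\mathbb{E}[w(T)]\leq B$. The budget constraint of \textbf{P.B} says that $\mathbf{w}\cdot\mathbf{y}^+\leq1$, so Lemma \ref{lem:2} gives the ratio $\rho(1-e^{-\lambda})/\lambda=\beta/\rho$.
\end{proof}

\section{Extension: Distribution Cost}
In the extended model of \cite{tang}, sending a coupon to user $v$ costs $a_v\geq0$, and these costs must respect a second budget $K>0$ in every outcome.

\begin{center}
\fbox{\begin{minipage}{0.8\textwidth}
\textbf{P.A.1:} \textbf{P.A} with the added constraint that $\sum_{[vd]\in T}a_v\leq K$ always.\\[4pt]
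\textbf{P.B.1:} \textbf{P.B} with the added constraint $\sum_{[vd]\in\mathcal{S}}a_vy_{vd}\leq K$.
\end{minipage}}
\end{center}

In this section $\mathbf{y}^+$ is an optimal solution of \textbf{P.B.1}. The ratio stated in \cite[Theorem 2]{tang} is $(1-2b)b\beta$ with $b\in(0,1/2]$, which is at most $\beta/8$. We assume $a_v\leq K$ for all $v$, since other users can never receive a coupon. Any positive ratio against \textbf{P.B.1} needs such a convention: for a single user with $a_v=2K$ and $\gamma(U)=|U|$, the relaxation has positive value while \textbf{P.A.1} has value zero.

We use two standard devices: adding the normalized budgets, and taking the better of a greedy set and a single element (compare \cite{wolsey,kmn}).

\emph{Step 1:} Run Algorithm \ref{alg} with $w_{vd}=\frac12\bigl(p_v(d)d/B+a_v/K\bigr)$ and $L=\frac12$. If it stops at Line \ref{line:end}, let $T'=S$.

\emph{Step 2:} Otherwise, take $S$, $x$ and $\theta$ from Line \ref{line:coin}. Let $R$ equal $\{x\}$ with probability $\theta$ and $\emptyset$ otherwise. Let $T'$ be whichever of the policies $S$ and $R$ has the larger expected cascade.

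\begin{theorem}\label{thm:2}
The policy $T'$ is feasible for \textbf{P.A.1}, and $\mathbb{E}[f(T')]\geq\frac14\beta f^+(\mathbf{y}^+)$.
\end{theorem}
\begin{proof}
We begin with feasibility. Both candidates are proper. Since $w(S)\leq\frac12$, the allocation $S$ meets both budgets. Since $\theta w_x\leq\frac12$, we have $\mathbb{E}[c(R)]\leq B$, and $R$ meets the distribution budget because $a_v\leq K$.

Next let $T$ be the output of Algorithm \ref{alg}. We claim that $\rho\,\mathbb{E}[f(T)]\leq2\,\mathbb{E}[f(T')]$. This is clear if the algorithm stops at Line \ref{line:end}. Otherwise, as $h$ is nonnegative and submodular, $h(U(S+x))\leq h(U(S))+h(U(\{x\}))$. By (\ref{eq:sandwich}) and (\ref{eq:couple}) this gives $\rho f(S+x)\leq f(S)+f(\{x\})$, and so
\[
\rho\,\mathbb{E}[f(T)]\leq f(S)+\theta f(\{x\})\leq f(S)+\mathbb{E}[f(R)]\leq2\,\mathbb{E}[f(T')].
\]
Finally, $\mathbf{w}\cdot\mathbf{y}^+\leq1$ and $1-e^{-\lambda}\leq2(1-e^{-\lambda/2})$, so Lemma \ref{lem:2} yields
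\[
\mathbb{E}[f(T')]\geq\frac{\rho^2}{2\lambda}\bigl(1-e^{-\lambda/2}\bigr)f^+(\mathbf{y}^+)\geq\frac{\beta}{4}f^+(\mathbf{y}^+).\qedhere
\]
\end{proof}

\section{Conclusion}
Both of Tang's guarantees for coupon allocation follow, with ratios at least as good, from a discrete greedy algorithm, and the resulting policies mix at most two allocations. The simplification rests on the rule of his model that coupons do not combine. It does not extend to arbitrary objectives over a partition matroid, which \cite{tang} mentions as a further use of the continuous method.

\end{document}
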